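# Short Proofs for Scenario Reduction in Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the reduction of a finitely supported probability measure to a subset of its scenarios, with the error measured in a Fortet-Mourier metric. The redistribution theorem underlying the algorithms of Heitsch and Römisch is proved by two estimates taken directly from the definition of the metric. No duality theorem or transportation problem is needed. Their two formulas for the optimal reduction of regular binary and ternary trees are then obtained, under the original hypotheses, from one parity argument. This argument works for every branching degree $d\ge2$. It assumes equal probabilities, equally spaced increments, the maximum norm, and two levels after a level of smallest spacing whose spacings are at most twice as large. It gives the optimal error whenever at least the fraction $\lfloor d^2/4\rfloor/d^2$ of the scenarios is kept.

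**Key Words:** stochastic programming, Fortet-Mourier metric, scenario reduction, scenario tree, parity

**MSC:** 90C15

## 1 Introduction

The effort of solving a stochastic program

$$\min\Big\{\int_\Omega f_0(\omega,x)\,P(d\omega):x\in X\Big\},$$

where $\Omega\subset\mathbb R^s$ is closed, grows with the number of scenarios of $P$. One therefore replaces $P$ by a nearby measure with fewer scenarios, using a distance adapted to the local Lipschitz behaviour of the integrands. Fix a norm $\|\cdot\|$, a point $\omega_0\in\mathbb R^s$ and a continuous nondecreasing function $h:\mathbb R_+\to\mathbb R_+$, and put

$$c(\omega,\tilde\omega):=\max\{1,h(\|\omega-\omega_0\|),h(\|\tilde\omega-\omega_0\|)\}\,\|\omega-\tilde\omega\|. \tag{1}$$

Let $\mathcal F_c$ consist of the functions $f:\Omega\to\mathbb R$ with $|f(\omega)-f(\tilde\omega)|\le c(\omega,\tilde\omega)$ for all $\omega,\tilde\omega\in\Omega$. Such functions are continuous. Writing $Pf$ for $\int f\,dP$, the Fortet-Mourier distance of two finitely supported probability measures is

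$$\zeta_c(P,Q):=\sup_{f\in\mathcal F_c}|Pf-Qf|. \tag{2}$$

Let $P=\sum_{i=1}^Np_i\delta_{\omega_i}$. For a proper subset $J$ of $\{1,\dots,N\}$, which indexes the deleted scenarios, and a probability vector $q=(q_j)_{j\notin J}$, set

$$D(J;q):=\zeta_c\Big(P,\sum_{j\notin J}q_j\delta_{\omega_j}\Big),\qquad D_J:=\sum_{i\in J}p_i\min_{j\notin J}c(\omega_i,\omega_j). \tag{3}$$

Optimal reduction to $n$ scenarios means minimizing $D(J;q)$ over $q$ and over all $J$ with $\#J=N-n$.

The paper [4] of Heitsch and Römisch rests on the *redistribution theorem* [4, Theorem 2.1], which compares $\min_qD(J;q)$ with $D_J$ and goes back to Dupačová, Gröwe-Kuska and Römisch [2]. We regard it as the main theorem of [4]. Apart from operation counts, the other results proved there are the correctness of fast forward selection (Theorem 2.5) and two formulas for scenario trees (Propositions 3.1 and 3.2). All four are proved below at full strength, without using any result from the references.

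The earlier proofs of the redistribution theorem known to us pass through a transportation problem. The proof in [4] writes $D(J;q)$ as a linear program, dualizes it, and constructs feasible points of both programs. When the distance is *defined* as a transportation cost, the corresponding identity is [2, Theorem 2], and recent work quotes it in this form [6,7]. It is also standard in quantization theory; see [3] and [1, Section 3]. Identifying such a cost with (2) requires Kantorovich-Rubinstein duality. This route leads in [5] to an exact formula for $\min_qD(J;q)$.

In Section 2 we work with (2) alone. The two ingredients, moving mass to a nearest kept scenario and testing with the distance to the kept set, are classical and occur in [4] in linear programming form. The simplification is that they suffice by themselves, so the two programs, the duality theorem and the feasibility checks all drop out. The same estimates give the exact formula of [5]. For forward selection we only condense the argument of [4] and claim no new idea.

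Section 3 replaces the longest proofs of [4]. There, the binary tree is treated by three sign cases and their mirror images, and the verification for the ternary tree is left as analogous. We observe that the two sets of kept scenarios constructed in [4] are described by the same parity condition. One exchange step then settles both trees, explains the fractions $1/4$ and $2/9$, and extends to equally spaced increments of any branching degree. We have not seen this argument or the extension elsewhere.

## 2 Redistribution and forward selection

We begin with a fixed set $J$. By (2), $D(J;\cdot)$ is lower semicontinuous, so it attains its minimum on the simplex of probability vectors.

**Theorem 2.1** (redistribution)
*Let $J$ be a proper subset of $\{1,\dots,N\}$. For $i\in J$ choose $j(i)\in\arg\min_{j\notin J}c(\omega_i,\omega_j)$, and put*

$$\bar q_j:=p_j+\sum_{i\in J,\ j(i)=j}p_i\qquad(j\notin J). \tag{4}$$

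*Then, with $C:=\max_{1\le i\le N}\max\{1,h(\|\omega_i-\omega_0\|)\}$,*

$$\frac1C\,D_J\le\min_qD(J;q)\le D(J;\bar q)\le D_J. \tag{5}$$

*If $h\equiv1$, equality holds throughout and $\bar q$ is optimal.*

**Proof:** The measure $\bar Q$ with weights $\bar q$ arises from $P$ by moving the mass $p_i$ from $\omega_i$ to $\omega_{j(i)}$ for each $i\in J$. Hence every $f\in\mathcal F_c$ satisfies

$$|Pf-\bar Qf|=\Big|\sum_{i\in J}p_i\big(f(\omega_i)-f(\omega_{j(i)})\big)\Big|\le\sum_{i\in J}p_i\,c(\omega_i,\omega_{j(i)})=D_J. \tag{6}$$

The function $\varphi(\omega):=\min_{j\notin J}\|\omega-\omega_j\|$ is 1-Lipschitz, so it belongs to $\mathcal F_c$ by (1). It vanishes at the kept scenarios, and $c(\omega_i,\omega_j)\le C\|\omega_i-\omega_j\|$. Hence every $q$ satisfies

$$D(J;q)\ge P\varphi=\sum_{i\in J}p_i\min_{j\notin J}\|\omega_i-\omega_j\|\ge\frac1C\,D_J. \tag{7}$$

This proves (5). If $h\equiv1$, then $C=1$. □

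The linear program used for $\zeta_c$ in [4] imposes the Lipschitz constraints only between scenarios. It is the case $\Omega=\{\omega_1,\dots,\omega_N\}$ of (2), so it is covered as well.

The gap in (5) closes when both estimates use the *reduced cost*

$$\hat c(\omega,\tilde\omega):=\inf\Big\{\sum_{r=1}^mc(\xi_{r-1},\xi_r):m\ge1,\ \xi_0,\dots,\xi_m\in\Omega,\ \xi_0=\omega,\ \xi_m=\tilde\omega\Big\}.$$

This gives the following formula (cf. [5]). It is not needed later, and its proof is in the Appendix.

**Proposition 2.2** (exact redistribution)
*For every proper subset $J$ of $\{1,\dots,N\}$,*

$$\min_qD(J;q)=\sum_{i\in J}p_i\min_{j\notin J}\hat c(\omega_i,\omega_j).$$

*The minimum is attained by (4) with $j(i)\in\arg\min_{j\notin J}\hat c(\omega_i,\omega_j)$.*

We turn to the choice of $J$. Forward selection [2] adds kept scenarios one at a time, each time making $D_J$ as small as possible. The implementation in [4, Algorithm 2.4] is as follows.

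**Algorithm 2.3** (fast forward selection)

*Step 0:* Set $J^{[0]}:=\{1,\dots,N\}$ and $c^{[1]}_{ku}:=c(\omega_k,\omega_u)$ for $k,u\in J^{[0]}$.

*Step $i$* ($i=1,\dots,n$):

$$\begin{aligned}
&z_u^{[i]}:=\sum_{k\in J^{[i-1]}\setminus\{u\}}p_kc^{[i]}_{ku}\qquad(u\in J^{[i-1]}),\\
&u_i\in\arg\min_{u\in J^{[i-1]}}z_u^{[i]},\qquad J^{[i]}:=J^{[i-1]}\setminus\{u_i\},\\
&c^{[i+1]}_{ku}:=\min\{c^{[i]}_{ku},c^{[i]}_{ku_i}\}\qquad(k,u\in J^{[i]}).
\end{aligned}$$

*Step $n+1$:* Apply (4) with $J=J^{[n]}$.

**Theorem 2.4** *For $i=1,\dots,n$, the index $u_i$ minimizes $D_{J^{[i-1]}\setminus\{u\}}$ over $u\in J^{[i-1]}$, and $z^{[i]}_{u_i}=D_{J^{[i]}}$.*

**Proof:** The minimum over a union of two sets is the smaller of the two minima. Induction on $i$ therefore gives

$$c^{[i]}_{ku}=\min\big\{c(\omega_k,\omega_j):j\in\{u_1,\dots,u_{i-1},u\}\big\}\qquad(k,u\in J^{[i-1]}).$$

By (3), $z_u^{[i]}=D_{J^{[i-1]}\setminus\{u\}}$ for every $u\in J^{[i-1]}$, which yields both claims. □

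## 3 Optimal reduction of regular scenario trees

We consider a tree with $K$ levels below the root and branching degree $d\ge2$. Its increments at level $k$ are symmetric about zero and equally spaced, with spacing $\gamma_k\ge0$. The $N=d^K$ scenarios are indexed by the words $x\in\{1,\dots,d\}^K$, each has probability $1/N$, and

$$\omega_x^k:=\sum_{r=1}^k\gamma_r\Big(x_r-\frac{d+1}2\Big)\qquad(k=0,\dots,K). \tag{8}$$

The *regular binary trees* of [4] have increments $\pm\delta^k$ and are exactly the case $d=2$, $\gamma_k=2\delta^k$. The *regular ternary trees* have increments $0,\pm\delta^k$ and are exactly the case $d=3$, $\gamma_k=\delta^k$.

As in [4], we take $h\equiv1$ and the maximum norm on $\mathbb R^{K+1}$. By Theorem 2.1, the least $\zeta_c$-error of a reduction to $n$ scenarios is then

$$D_n^{min}:=\min\{D_J:\#J=N-n\}.$$

**Theorem 3.1** (parity solution)
*In this setting, suppose there are levels $1\le k_0<k_1<k_2\le K$ such that $\gamma:=\gamma_{k_0}=\min_k\gamma_k$ and $\gamma_{k_1},\gamma_{k_2}\le2\gamma$. Then, for every integer $n$ with $\frac{\lfloor d^2/4\rfloor}{d^2}N\le n<N$,*

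$$D_n^{min}=\frac{N-n}N\,\gamma. \tag{9}$$

**Proof:** If two words $x,y$ first differ at level $k$, then $|\omega_x^k-\omega_y^k|\ge\gamma_k\ge\gamma$. Thus $D_J\ge\frac{N-n}N\gamma$ whenever $\#J=N-n$, with equality if every deleted scenario lies within $\gamma$ of a kept one.

Let $I_*$ be the set of words $x$ in which $x_{k_0}$ differs in parity from both $x_{k_1}$ and $x_{k_2}$. There are $a=\lfloor d/2\rfloor$ even letters and $b=\lceil d/2\rceil$ odd letters, so

$$\#I_*=(ab^2+ba^2)\,d^{K-3}=\frac{\lfloor d^2/4\rfloor}{d^2}N\le n.$$

Keep any $n$ words that include $I_*$. Given a deleted word $x$, we form a word $y$ as follows.

- If $x_{k_0},x_{k_1},x_{k_2}$ have the same parity, replace $x_{k_0}$ by an adjacent letter.
- Otherwise one of the three, $x_l$, differs in parity from the other two, and $l\ne k_0$ because $x\notin I_*$. Move each of the distinct letters $x_{k_0}$ and $x_l$ one unit in the direction of the other. They stay in $\{1,\dots,d\}$ and exchange their parities.

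In both cases $y\in I_*$. With $\varepsilon:=y_{k_0}-x_{k_0}=\pm1$, formula (8) shows that each difference $\omega_y^k-\omega_x^k$ equals $0$, $\varepsilon\gamma$ or, in the second case, $\varepsilon(\gamma-\gamma_l)$. Since $\gamma\le\gamma_l\le2\gamma$, we obtain $\|\omega_y-\omega_x\|_\infty\le\gamma$. □

Taking $k_1=k_0+1$, $k_2=k_0+2$ and $d=2$ or $d=3$ gives Propositions 3.1 and 3.2 of [4].

**Corollary 3.2** (3/4- and 7/9-solutions)
*Consider a regular binary or ternary tree with $K\ge3$. Let $k_0\in\arg\min_{1\le k\le K}\delta^k$ satisfy $k_0\le K-2$ and $\max\{\delta^{k_0+1},\delta^{k_0+2}\}\le2\delta^{k_0}$. Then*

$$D_n^{min}=\begin{cases}\dfrac{N-n}N\,2\delta^{k_0}&\text{for the binary tree and }\frac14N\le n<N,\\[2ex]\dfrac{N-n}N\,\delta^{k_0}&\text{for the ternary tree and }\frac29N\le n<N.\end{cases}$$

For $d=2$ the parity of a letter records the sign of the increment, and for $d=3$ it records whether the middle branch is taken. With consecutive levels, $I_*$ is therefore the set called $I_*$, respectively $I_{**}$, in [4]. Theorem 3.1 shows that the levels need not be consecutive. It makes no assertion about values of $n$ below the stated threshold.

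## Appendix

**Proof** (Proposition 2.2): Summing along chains shows that $|f(\omega)-f(\tilde\omega)|\le\hat c(\omega,\tilde\omega)$ for all $f\in\mathcal F_c$. So (6) holds with $\hat c$ in place of $c$, and the stated weights satisfy

$$D(J;\bar q)\le\sum_{i\in J}p_i\min_{j\notin J}\hat c(\omega_i,\omega_j).$$

The function $\hat c$ is symmetric, satisfies $0\le\hat c\le c$, and obeys the triangle inequality because chains can be concatenated. Hence $\hat\varphi:=\min_{j\notin J}\hat c(\cdot,\omega_j)$ belongs to $\mathcal F_c$ and vanishes at the kept scenarios. As in (7), every $q$ satisfies

$$D(J;q)\ge P\hat\varphi=\sum_{i\in J}p_i\min_{j\notin J}\hat c(\omega_i,\omega_j).\qquad\square$$
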